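# A Short Proof of the Manifold Theorem for Tucker Tensors With Shared Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a shared-factor Tucker (SF-Tucker) decomposition, one factor matrix serves several modes of a tensor. Peshekhonov, Arzhantsev and Rakhuba showed that the tensors of a fixed SF-Tucker rank form a smooth embedded submanifold, and found its dimension. We give a short self-contained proof of this theorem. After a linear normalization of the factors, the parameters of the decomposition can be read off from the tensor by a formula that is smooth on an open subset of the whole tensor space. This makes the parametrization an embedding, and the dimension is the number of parameters. The proof uses neither the theorem for unshared factors nor any rank property of the core, and it computes no derivative. It applies to every pattern of sharing.

## 1 INTRODUCTION

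The Tucker decomposition (Tucker, 1963) expresses a tensor through a small core and one factor matrix per mode. When several modes index the same objects, as the subjects and objects of a knowledge graph do, it is natural to give them a common factor. Peshekhonov et al. (2024) studied this format and trained it by Riemannian optimization. Their method rests on their Theorem 4.1, which says that fixing the rank yields a smooth embedded submanifold of an explicit dimension.

In this paper, we reprove that theorem from an observation about matrices. Fix a matrix $Q$. If $F=UK$ and $Q^TU=I$, then $K=Q^TF$. If this last matrix has full row rank, then

$$U=F\,(Q^TF)^+ . \tag{1}$$

The right-hand side is a smooth function of $F$ as long as $Q^TF$ has full row rank, whether or not $F$ has low rank. We take $F$ to be the matrix of all fibers of the tensor along the modes served by $U$. Then $K$ contains the core, the other factors and further copies of $U$. Its structure plays no part in (1), so sharing causes no extra work.

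The contributions are:

- We prove the manifold theorem, with its dimension formula, for any number of groups of shared factors (Section 4). The entire proof, including the characterization of the rank, is Appx. A.
- We obtain the tangent spaces, and a version with constrained cores, from the same parametrization (Sections 4.1 and 4.2).

## 2 RELATED WORK

**Shared Factors.** The only earlier proof of the shared-factor theorem that we know is that of Peshekhonov et al. (2024, Appx. B.1). It imports a manifold for the unshared modes from the proof of Steinlechner (2016, Theorem 3.6), and chooses a partial core smoothly on it. It then selects basis fibers passing through a suitable subtensor, derives a reconstruction formula, and shows that the residual of this formula is a submersion. Our proof also recovers factors from fibers. However, it treats all modes in one step, and it needs no intermediate manifold, selection of fibers or defining map. Molozhavenko and Rakhuba (2025) extended the theorem to cores in the tensor-train (TT) format.

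**Tucker Manifolds Without Sharing.** A common route is to pass to a quotient by changes of basis (Uschmajew and Vandereycken, 2013). A compact version is given by Dewaele et al. (2021, Section 3). They verify that the group action is free and proper, construct a horizontal space, prove continuity of the inverse through Grassmannians, and check injectivity of the differential using the rank of the core. Below, the first two steps are absent and the last two follow from (1).

The parametrization closest to ours is that of Falcó et al. (2019). Working in Banach spaces and without sharing, they build an atlas from Grassmannian charts and full-rank cores, and prove separately that the inclusion is an immersion. Our normalization $Q^TU=I$ is the same standard Grassmannian chart, and its linearization is the gauge condition of Koch and Lubich (2010). The simplification comes from defining the inverse on an open set of the ambient space and taking the preimage of that set as the domain. No transition maps, conditions on the core or separate immersion argument are then needed.

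**Reconstruction Formulas.** Identity (1) is of the kind familiar from skeleton decompositions of matrices (Goreinov et al., 1997) and their tensor versions (Caiafa and Cichocki, 2010). We claim no novelty for the identity or for the normalization, only for the proof assembled from them.

## 3 SF-TUCKER DECOMPOSITION

### 3.1 Decomposition And Notation

Partition the modes $\{1,\dots,d\}$ into nonempty groups $J_1,\dots,J_m$. Let $\mathbb{E}$ be the space of real $d$-dimensional tensors whose modes in $J_j$ have size $n_j$. A *mode-$k$ fiber* of a tensor is a vector obtained by fixing all indices but the $k$-th. The unfolding $\mathcal{X}_{(k)}$ has the mode-$k$ fibers of $\mathcal{X}$ as its columns. We collect the unfoldings of each group in one matrix with $n_j$ rows, which depends linearly on $\mathcal{X}$:

$$F_j(\mathcal{X})=\big(\mathcal{X}_{(k_1)}\mid\dots\mid\mathcal{X}_{(k_p)}\big),\qquad J_j=\{k_1,\dots,k_p\}.$$

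To apply a matrix along mode $k$ is to multiply every mode-$k$ fiber by it. Such operations along distinct modes commute. For a tuple of matrices $A=(A_1,\dots,A_m)$, let $[\![\mathcal{G};A]\!]$ be the result of applying each $A_j$ to $\mathcal{G}$ along all modes in $J_j$. Products, transposes and inverses of tuples are taken componentwise.

An *SF-Tucker decomposition of size* $\mathbf{r}=(r_1,\dots,r_m)$ is a representation $\mathcal{X}=[\![\mathcal{G};U]\!]$ with $U_j\in\mathbb{R}^{n_j\times r_j}$. Its core $\mathcal{G}$ has $\prod_j r_j^{|J_j|}$ entries. We use two rules:

$$\big[\!\big[\,[\![\mathcal{G};B]\!];A\,\big]\!\big]=[\![\mathcal{G};AB]\!], \tag{2}$$

$$\mathcal{X}=[\![\mathcal{G};U]\!]\quad\Longrightarrow\quad F_j(\mathcal{X})=U_jK_j\ \text{ for some matrix }K_j. \tag{3}$$

Both follow from commutativity. For (2), collect the two operations along each mode. For (3), perform the operation along a mode $k\in J_j$ last, which shows that each mode-$k$ fiber of $\mathcal{X}$ is $U_j$ times a vector.

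For a matrix $K$ of full row rank, $K^+=K^T(KK^T)^{-1}$ depends smoothly on $K$ and satisfies $KK^+=I$.

### 3.2 SF-Tucker Rank

The *SF-Tucker rank* of $\mathcal{X}$ is the componentwise least size of its decompositions. The next statement is Theorem 3.1 of Peshekhonov et al. (2024). We include its proof, which follows the same idea as theirs.

**Proposition 3.1.** *The least size exists and equals $(\operatorname{rank}F_1(\mathcal{X}),\dots,\operatorname{rank}F_m(\mathcal{X}))$.*

*Proof.* Given in Appx. A.1. □

## 4 THE FIXED-RANK MANIFOLD

Let $\mathcal{M}_{\mathbf{r}}\subset\mathbb{E}$ be the set of tensors of SF-Tucker rank $\mathbf{r}$. We assume that it is nonempty, since otherwise there is nothing to prove. We also assume that all $r_j\geqslant1$, since otherwise $\mathbf{r}=0$ and $\mathcal{M}_{\mathbf{r}}=\{0\}$.

**Theorem 4.1.** *The set $\mathcal{M}_{\mathbf{r}}$ is a smooth embedded submanifold of $\mathbb{E}$, and*

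$$\dim\mathcal{M}_{\mathbf{r}}=\sum_{j=1}^m r_j(n_j-r_j)+\prod_{j=1}^m r_j^{|J_j|}. \tag{4}$$

*Proof.* Given in Appx. A.2. □

Take $d_t$ groups of one mode each, and one group of $d_s$ modes with size $n$ and rank $r_s$. The statement is then exactly Theorem 4.1 of Peshekhonov et al. (2024), with dimension

$$\sum_{i=1}^{d_t}r_i(n_i-r_i)+r_s(n-r_s)+r_s^{d_s}\prod_{i=1}^{d_t}r_i .$$

**Remark 4.1.** The set $\mathcal{M}_{\mathbf{r}}$ need not lie in any one manifold of fixed ordinary Tucker rank. With both modes shared, the matrix $e_1e_2^T+t\,e_2e_1^T$ has SF-Tucker rank $2$ for every $t$, while its usual rank drops at $t=0$. The proof covers such points, because it assumes nothing about the individual unfoldings within a group.

### 4.1 Tangent Spaces

Differentiating the parametrization gives the description of tangent vectors used by Peshekhonov et al. (2024, Section 4.1), together with its uniqueness.

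**Corollary 4.1.** *Let $\mathcal{X}=[\![\mathcal{G};Q]\!]\in\mathcal{M}_{\mathbf{r}}$ be a decomposition of size $\mathbf{r}$ with $Q_j^TQ_j=I$. Then*

$$(\dot{\mathcal{G}},\dot U)\longmapsto\frac{d}{dt}\Big|_{t=0}[\![\mathcal{G}+t\dot{\mathcal{G}};\,Q+t\dot U]\!]$$

*is a linear bijection from $\{(\dot{\mathcal{G}},\dot U): Q_j^T\dot U_j=0\text{ for all }j\}$ onto $\mathrm{T}_{\mathcal{X}}\mathcal{M}_{\mathbf{r}}$.*

*Proof.* Given in Appx. B.1. □

### 4.2 Constrained Cores

The next statement is a shared-factor version of Proposition 2.3 of Dewaele et al. (2021).

**Corollary 4.2.** *Let $\mathcal{N}$ be an embedded submanifold of the space of cores of size $\mathbf{r}$. Suppose that $\mathcal{N}$ is invariant under $\mathcal{G}\mapsto[\![\mathcal{G};T]\!]$ for every tuple $T$ of invertible matrices. Then the set of tensors in $\mathcal{M}_{\mathbf{r}}$ that have a decomposition with core in $\mathcal{N}$, if nonempty, is an embedded submanifold of $\mathbb{E}$ of dimension $\dim\mathcal{N}+\sum_jr_j(n_j-r_j)$.*

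*Proof.* Given in Appx. B.2. □

The format of Molozhavenko and Rakhuba (2025) corresponds to taking for $\mathcal{N}$ the cores of a fixed TT rank, which are known to form an embedded submanifold (Holtz et al., 2012; Uschmajew and Vandereycken, 2013).

## 5 CONCLUSION

With its factors normalized by linear equations, the SF-Tucker parametrization has an explicit smooth left inverse near each tensor of the prescribed rank. This one fact gives the embedded manifold structure, the dimension and the tangent spaces. Taking all groups to be singletons gives the classical Tucker manifold theorem as a special case.

## 6 LIMITATIONS

The argument is local and finite-dimensional. It does not determine which tuples $\mathbf{r}$ occur as ranks, and it does not describe the lower-rank points in the closure of $\mathcal{M}_{\mathbf{r}}$. Neither question is part of the original theorem.

## A The manifold theorem

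From differential geometry we use only the usual description of submanifolds by local parametrizations (Lee, 2013, Proposition 5.2 and Theorem 5.8). A set $\mathcal{M}\subset\mathbb{E}$ is an embedded submanifold of dimension $N$ if each of its points has an open neighborhood $\Omega$ such that $\mathcal{M}\cap\Omega$ is the image of an open subset of $\mathbb{R}^N$ under a smooth embedding. A smooth embedding is a smooth map that has injective differential everywhere and is a homeomorphism onto its image.

### A.1 The rank (Proof of Proposition 3.1)

By (3), every decomposition of $\mathcal{X}$ has $r_j\geqslant\operatorname{rank}F_j(\mathcal{X})$. Let the columns of $Q_j$ be an orthonormal basis of the column space of $F_j(\mathcal{X})$. Then $Q_jQ_j^T$ fixes every fiber of $\mathcal{X}$ along the modes in $J_j$. Hence $\mathcal{X}=[\![\mathcal{X};QQ^T]\!]=[\![\,[\![\mathcal{X};Q^T]\!];Q\,]\!]$, and this decomposition attains all the bounds. □

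### A.2 The parametrization (Proof of Theorem 4.1)

Fix $\mathcal{X}_0\in\mathcal{M}_{\mathbf{r}}$. Let the columns of $Q_j\in\mathbb{R}^{n_j\times r_j}$ be an orthonormal basis of the column space of $F_j(\mathcal{X}_0)$. Define

$$\Omega=\{\mathcal{X}\in\mathbb{E}: Q_j^TF_j(\mathcal{X})\text{ has full row rank }r_j\text{ for all }j\},$$

$$\mathcal{A}=\{(\mathcal{G},U)\text{ of size }\mathbf{r}: Q_j^TU_j=I\text{ for all }j\}.$$

The set $\Omega$ is open and contains $\mathcal{X}_0$. The set $\mathcal{A}$ is an affine space of dimension (4), because $\mathcal{G}$ is free and each of the $r_j$ columns of $U_j-Q_j$ ranges over the $(n_j-r_j)$-dimensional space $\ker Q_j^T$. Consider the polynomial map $\varphi\colon\mathcal{A}\to\mathbb{E}$, $\varphi(\mathcal{G},U)=[\![\mathcal{G};U]\!]$, and the open set $D=\varphi^{-1}(\Omega)$.

**The image of $D$ is $\mathcal{M}_{\mathbf{r}}\cap\Omega$.** If $\mathcal{X}\in\varphi(D)$, then $\operatorname{rank}F_j(\mathcal{X})$ is at most $r_j$ by (3), and at least $r_j$ because $\mathcal{X}\in\Omega$. So $\mathcal{X}\in\mathcal{M}_{\mathbf{r}}\cap\Omega$.

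Conversely, let $\mathcal{X}\in\mathcal{M}_{\mathbf{r}}\cap\Omega$, and take a decomposition $\mathcal{X}=[\![\mathcal{G};U]\!]$ of size $\mathbf{r}$. The square matrix $T_j=Q_j^TU_j$ is invertible, since by (3) the product $T_jK_j=Q_j^TF_j(\mathcal{X})$ has rank $r_j$. The pair $([\![\mathcal{G};T]\!],\,UT^{-1})$ lies in $\mathcal{A}$, and by (2) it is mapped to $\mathcal{X}$. So $\mathcal{X}\in\varphi(D)$.

**On $D$, the map $\varphi$ has a smooth left inverse.** Let $(\mathcal{G},U)\in D$ and $\mathcal{X}=\varphi(\mathcal{G},U)$. Since $Q_j^TU_j=I$, rule (2) gives $[\![\mathcal{X};Q^T]\!]=\mathcal{G}$, and multiplying (3) by $Q_j^T$ gives $K_j=Q_j^TF_j(\mathcal{X})$. This matrix has full row rank, so

$$\mathcal{G}=[\![\mathcal{X};Q^T]\!],\qquad U_j=F_j(\mathcal{X})\,\big(Q_j^TF_j(\mathcal{X})\big)^+ . \tag{5}$$

The right-hand sides of (5) define a smooth map $\psi$ on all of $\Omega$, and $\psi\circ\varphi=\mathrm{id}$ on $D$.

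By the chain rule, $\varphi|_D$ has injective differential. By continuity of $\psi$, it is a homeomorphism onto its image. Thus $\mathcal{M}_{\mathbf{r}}\cap\Omega$ is the image, under a smooth embedding, of an open subset of an affine space of dimension (4). As $\mathcal{X}_0$ was arbitrary, the theorem follows. □

## B Consequences

### B.1 Tangent spaces (Proof of Corollary 4.1)

By (3) and Proposition 3.1, the columns of $Q_j$ form an orthonormal basis of the column space of $F_j(\mathcal{X})$. We may therefore use this $Q$ in Appx. A.2, with $\mathcal{X}_0=\mathcal{X}$ and $(\mathcal{G},Q)\in D$. The directions in $\mathcal{A}$ are exactly the pairs $(\dot{\mathcal{G}},\dot U)$ with $Q_j^T\dot U_j=0$ for all $j$. The map in the statement is the differential at $(\mathcal{G},Q)$ of the diffeomorphism $\varphi\colon D\to\mathcal{M}_{\mathbf{r}}\cap\Omega$, so it is bijective. □

### B.2 Constrained cores (Proof of Corollary 4.2)

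Let $\mathcal{M}'$ be the set in question, and apply Appx. A.2 at a point of $\mathcal{M}'$. The set $D'=\{(\mathcal{G},U)\in D:\mathcal{G}\in\mathcal{N}\}$ is open in the product of $\mathcal{N}$ with the affine space of normalized factors. Hence it is an embedded submanifold of $D$ of the stated dimension. The replacement of $\mathcal{G}$ by $[\![\mathcal{G};T]\!]$ in Appx. A.2 preserves $\mathcal{N}$, so $\varphi(D')=\mathcal{M}'\cap\Omega$. The restriction of the embedding $\varphi|_D$ to $D'$ is again an embedding, which proves the claim. □
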